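# Coordinate Descent that Competes with the Best Update Order for L1-regularized Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for L1-regularized classification use heuristics such as random permutation and shrinking to decide which variable coordinate descent (CD) updates next. We ask how much is lost by not knowing the best order of updates. For convex problems with a coordinate-wise smooth loss and a separable regularizer, we give a randomized rule with no tuning parameters that evaluates one partial derivative per step. Suppose that some order of $m$ CD steps on $n$ variables, possibly chosen with full knowledge of the data, decreases the objective by $G$. Using the same one-variable step, our rule obtains any fixed fraction less than one of $G$, in expectation, in $O(m+nm^{1/3})$ steps. We also prove a version for variables with unequal update costs, as in sparse data.

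The bound $m+nm^{1/3}$ is optimal up to a constant factor among rules that learn about a variable only by evaluating its partial derivative, even for L1-regularized logistic regression. Data-independent rules need $\Omega(nm)$ steps. The term $nm^{1/3}$ is also necessary, for large $m$, for every screening algorithm that reads independently sampled features and whose memory is smaller than $n/m^2$ bits by a sufficiently large constant factor.

**Keywords:** L1 regularization, coordinate descent, adaptive sampling, competitive analysis, lower bounds

## 1. Introduction

For training data $(\boldsymbol x_i,y_i)\in\mathbf R^n\times\{-1,+1\}$, $i=1,\dots,l$, L1-regularized logistic regression minimizes

$$f(\boldsymbol w)=\|\boldsymbol w\|_1+C\sum_{i=1}^l\log(1+e^{-y_i\boldsymbol w^T\boldsymbol x_i}).\tag{1}$$

GLMNET (Friedman et al., 2010) and newGLMNET (Yuan et al., 2012) solve (1) by applying coordinate descent (CD) to a sequence of quadratic sub-problems. Their speed depends on how variables are selected. Yuan et al. use random permutations and two levels of shrinking. They close by asking whether their shrinking thresholds are appropriate, and how the useless variables could be found before training.

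Both questions concern the value of knowing which variables to update. We study its strongest form. Imagine an oracle that knows the data, has unlimited computing power, and supplies the best sequence of $m$ indices. It does at least as well as every permutation, shrinking, screening, or greedy strategy. How many steps are needed to compete with it? We show that the answer is

$$\Theta(m+nm^{1/3}).\tag{2}$$

Thus the oracle saves only a constant factor and $O(m^{1/3})$ cycles through the variables.

Earlier work compares particular rules through their convergence bounds. Nutini et al. (2015) show that greedy selection can take up to $n$ times fewer steps than uniform sampling, and Karimireddy et al. (2019) extend this to L1 regularization. In general, however, a greedy step needs all $n$ partial derivatives. Cheaper substitutes include approximate gradients (Stich et al., 2017), adaptive importance sampling (Csiba et al., 2015; Perekrestenko et al., 2017), and bandit methods (Namkoong et al., 2017; Salehi et al., 2018). Karimireddy et al. remark on the lack of a simple class of problems on which adaptive sampling or active sets provably beat uniform sampling.

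Two works are especially close to ours. Glasmachers and Dogan (2014) proposed raising the frequency of variables whose updates made large progress, and our rule builds on this idea. Carmon et al. (2021) showed that minimizing the maximum of $n$ Lipschitz convex functions to accuracy $\epsilon$ has leading cost $\tilde\Theta(n\epsilon^{-2/3})$. This is the cube root in (2), with $m=\epsilon^{-2}$, obtained for a related dual problem by an accelerated method. We know of no published selection rule with a guarantee of order (2) against the best order on each problem.

In Section 2, we define the comparison and discuss the weakness of standard rules. Section 3 presents the new rule, called ReplayCD, and its guarantee. Section 4 gives the lower bounds, and Section 5 concludes. Longer proofs are in the appendices.

## 2. Coordinate Descent and the Weakness of Standard Rules

### 2.1 CD Steps and Update Orders

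We consider

$$f(\boldsymbol w)=L(\boldsymbol w)+\sum_{j=1}^n r_j(w_j).$$

Throughout, each $r_j:\mathbf R\to\mathbf R$ is convex, $L$ is convex and differentiable, and constants $h_j>0$ satisfy

$$L(\boldsymbol w+d\boldsymbol e_j)\le L(\boldsymbol w)+\nabla_jL(\boldsymbol w)d+\tfrac12h_jd^2\quad\text{for all }\boldsymbol w,d.\tag{3}$$

A *CD step* on variable $j$ adds to $w_j$ the maximizer $d$ in

$$\delta_j(\boldsymbol w)\equiv\max_d\Big\{-\nabla_jL(\boldsymbol w)d-\tfrac12h_jd^2-r_j(w_j+d)+r_j(w_j)\Big\}.\tag{4}$$

We call $\delta_j(\boldsymbol w)\ge0$ the *gain* of the step. For (1), we take $h_j=(C/4)\sum_ix_{ij}^2$. For the quadratic sub-problem of newGLMNET with matrix $H$, we take $h_j=H_{jj}$. Then (4) is exactly the step used in its inner iterations.

A step on variable $j$ has a known cost $\omega_j\ge1$, such as the number of non-zero values of feature $j$. One full cycle costs $N\equiv\sum_j\omega_j$. We speak of *unit costs* if every $\omega_j=1$.

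An *order* is a finite sequence of indices, with repetitions allowed. Its *work* is the sum of their costs. Given an initial point, let $G_{m,s}$ be the largest decrease of $f$ obtained by an order with at most $m$ steps and at most $s$ distinct indices.

Obtaining a fixed fraction of a decrease is the natural goal for an inner solver. Indeed, Lee and Wright (2019) derive global rates for proximal Newton-type methods from the condition that each sub-problem achieves a fixed fraction of its optimal decrease.

### 2.2 What an Order Can Achieve

The following inequalities are standard in the analysis of greedy methods.

**Lemma 1.** *A CD step $d$ on variable $j$ decreases $f$ by at least $\delta_j(\boldsymbol w)$, and $h_jd^2\le2\delta_j(\boldsymbol w)$. Moreover, for all $\boldsymbol w$ and $\boldsymbol u$,*

$$f(\boldsymbol w)-f(\boldsymbol u)\le\sum_{j:\,u_j\ne w_j}\Big(\delta_j(\boldsymbol w)+|u_j-w_j|\sqrt{2h_j\delta_j(\boldsymbol w)}\Big).\tag{5}$$

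**Proof.** The first claim follows from (3), and the second from strong concavity in (4). For (5), let $z=u_j-w_j\ne0$ and $\Gamma_j=-\nabla_jL(\boldsymbol w)z-r_j(u_j)+r_j(w_j)$. Putting $d=\alpha z$ in (4) and using convexity of $r_j$ gives
$$\Gamma_j\le\delta_j/\alpha+\alpha h_jz^2/2\qquad(0<\alpha\le1).$$
Take $\alpha=\min\{1,\sqrt{2\delta_j/h_j}/|z|\}$, or let $\alpha\to0$ if $\delta_j=0$. Then $\Gamma_j\le\delta_j+|z|\sqrt{2h_j\delta_j}$. Convexity of $L$ gives $f(\boldsymbol w)-f(\boldsymbol u)\le\sum_j\Gamma_j$. ∎

Suppose an order with at most $m$ steps, work at most $W$, and at most $s$ distinct indices leads from $\boldsymbol w^0$ to $\boldsymbol u$. Put
$$G=f(\boldsymbol w^0)-f(\boldsymbol u),\qquad a_j=\sqrt{h_j}\,|u_j-w_j^0|.$$
Its gains sum to at most $G$, so Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_ja_j\le\sqrt{2mG},\qquad\sum_j\sqrt{\omega_j}\,a_j\le\sqrt{2WG},\qquad|\{j:a_j\ne0\}|\le s.\tag{6}$$

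Our lower bounds use the following converse.

**Lemma 2.** *Let $\boldsymbol u$ be any point with $G>0$ that satisfies the first and third conditions of (6), where $s\le m$. Then $G_{m,s}\ge G/11$.*

**Proof.** Take $m$ steps, each on a variable of largest gain in $\{j:a_j\ne0\}$. Let $D$ be the total decrease. At some step the largest gain is at most $D/m$. At that point $\sum_j\sqrt{h_j}|w_j-w_j^0|\le\sqrt{2mD}$, so (5) gives
$$G-D\le D+\big(\sqrt{2mG}+\sqrt{2mD}\big)\sqrt{2D/m}=3D+2\sqrt{GD}.$$
This is impossible if $D<G/11$. ∎

### 2.3 Weakness of Standard Rules

A data-independent rule wastes most of its steps when only a few variables need repeated updates. The greedy rule finds such variables, but pays for a full gradient each time. Table 1 summarizes the resulting costs.

| Selection rule | Partial derivatives | Source |
|---|---|---|
| Cyclic, random permutation, or uniform | $\Omega(nm)$ | Appendix B.1 |
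| Greedy, with a full gradient per step | $\Omega(nm)$ | Appendix B.1 |
| ReplayCD | $O(m+nm^{1/3})$ | Theorem 3 |
| Any feedback rule (Section 4.1) | $\Omega(m+nm^{1/3})$ | Theorem 5 |

Table 1: Worst-case cost of obtaining a fixed fraction of the decrease of the best $m$-step order.

## 3. ReplayCD: A Rule that Competes with Every Order

### 3.1 The Method

ReplayCD either explores a uniformly chosen variable or returns to one that was useful earlier. It records three scores for each variable, all computed from the gains of past steps.

---

**Algorithm 1** ReplayCD

1. Given $\boldsymbol w=\boldsymbol w^0$. Let $\kappa=\ln(6N)$, $c=b=0$, and $c_j=z_j=b_j=0$ for all $j$.
2. Repeat:
   - If $c=0$, let $p_j=\omega_j/N$. Otherwise, let
   $$p_j=\frac14\Big(\frac{\omega_j}N+\frac{c_j}c+\frac{z_j}{c^\kappa}+\frac{b_j}b\Big).\tag{7}$$
   - Draw $j$ with probability proportional to $p_j/\omega_j$.
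   - Let $\delta=\delta_j(\boldsymbol w)$ and take the CD step on $j$.
   - Add $(c+\delta)^\kappa-c^\kappa$ to $z_j$.
   - Add $\delta$ to $c_j$ and $c$. Add $\sqrt{\omega_j\delta}$ to $b_j$ and $b$.

---

Since $\sum_jz_j=c^\kappa$, we have $\sum_jp_j=1$. One can view $p_j$ as the share of work given to variable $j$.

Each score has a separate purpose.

- The score $c_j$ records all progress made by $j$, so an important variable need not be found repeatedly. Its analysis uses a doubling argument in the spirit of Clarkson (1995).
- The score $z_j$ emphasizes roughly the most recent $1/\kappa$ of the progress. It is a scale-free relative of the exponential weights of Auer et al. (2002), and it avoids a logarithmic factor on $m$.
- The score $b_j$ favors variables that have moved far, so poor early moves can be corrected.

Only one entry of each array changes in a step. Binary trees storing $c_j/\omega_j$, $z_j/\omega_j$, and $b_j/\omega_j$ therefore implement a draw in $O(\log n)$ operations. This overhead may be included in $\omega_j$. The selection requires no additional evaluation of the loss or its derivatives.

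### 3.2 The Main Guarantee

Let $\boldsymbol w(T)$ be the last iterate that Algorithm 1 reaches with total work at most $T$.

**Theorem 3.** *Under the assumptions of Section 2.1, let an order with at most $m\ge1$ steps, work at most $W$, and at most $s\ge1$ distinct indices lead from $\boldsymbol w^0$ to $\boldsymbol u$. Put $G=f(\boldsymbol w^0)-f(\boldsymbol u)$ and*

$$T_*=W+N\min\{s,m^{1/3}\}+\sqrt{\kappa^3NW}.\tag{8}$$

*Then*

$$\mathbf E\big[f(\boldsymbol w^0)-f(\boldsymbol w(1000T_*))\big]\ge G/20,\tag{9}$$

*and, for every $T>0$,*

$$\mathbf E\max\{f(\boldsymbol w(T))-f(\boldsymbol u),0\}\le9\,(T_*/T)^{1/50}\,G.\tag{10}$$

*The same conclusions hold for every $\boldsymbol u$ with $G\ge0$ that satisfies (6).*

The proof is in Appendix A. The algorithm is not given $m$, $W$, $s$, or $G$, so the guarantee holds for all orders at once. By (10), a fraction $1-\epsilon$ of $G$ costs $\mathrm{poly}(1/\epsilon)\,T_*$. No condition number, bound on the solution, or non-degeneracy assumption is involved.

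The last term of (8) is at most $W+N\kappa^3$. ReplayCD therefore needs a constant multiple of the oracle's work, plus
$$O\big(\min\{s,m^{1/3}\}+\log^3(2N)\big)$$
cycles. In particular, suppose that all but $s$ features were removed before training, and CD was run on the remaining ones in any order. For any fixed fraction of the resulting decrease, this knowledge saves at most a constant factor and $O(s+\log^3(2N))$ cycles.

With unit costs, $N=n$ and we may take $W=m$. Because $\kappa^{3/2}\le6n^{1/4}$ and $m^{1/2}n^{3/4}=m^{1/4}(nm^{1/3})^{3/4}$,

$$T_*\le7(m+nm^{1/3}).\tag{11}$$

Once $m\ge n^{3/2}$, ReplayCD needs only a constant multiple of the oracle's number of steps.

### 3.3 Transferring Convergence Rates

Restarting gives a guarantee for strictly solving the problem. Assume $f^*=\inf f$ is finite.

**Corollary 4.** *Let $0<\epsilon<f(\boldsymbol w^0)-f^*$ and $0<\rho<1$. Suppose that, from every $\boldsymbol w$ with $f^*+\epsilon<f(\boldsymbol w)\le f(\boldsymbol w^0)$, some order with parameters at most $m,W,s$ halves $f-f^*$. Restart Algorithm 1 with a work budget of $1000T_*$ per run. After*
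$$\Big\lceil40\ln\frac{f(\boldsymbol w^0)-f^*}{\epsilon\rho}\Big\rceil$$
*runs, $f-f^*\le\epsilon$ with probability at least $1-\rho$.*

**Proof.** Let $Z_i$ be the gap after $i$ runs if it exceeds $\epsilon$, and zero otherwise. By (9), $\mathbf EZ_{i+1}\le(39/40)\mathbf EZ_i$. Apply Markov's inequality. ∎

Thus a contraction bound for any selection rule transfers to restarted ReplayCD. Here the restart length does require an upper bound on $T_*$.

For example, take unit costs and $0<\mu\le1$. Suppose that each $\boldsymbol w$ in the initial level set has an optimal $\boldsymbol w^*$ with
$$f(\boldsymbol w)-f^*\ge\frac\mu2\Big(\sum_j\sqrt{h_j}\,|w_j-w_j^*|\Big)^2.$$
Then $\boldsymbol u=\boldsymbol w^*$ satisfies (6) with $m=W=\lceil1/\mu\rceil$ and $s=n$. The expected gap contracts by a constant factor every $O(\mu^{-1}+n\mu^{-1/3})$ partial derivatives. For comparison, the greedy rate of Nutini et al. (2015), under strong convexity in this norm, takes $O(1/\mu)$ full gradients per contraction.

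## 4. Optimality of the Bound

In this section, costs are unit, $\boldsymbol w^0=\boldsymbol0$, and all problems have the form (1).

### 4.1 Feedback Rules

At each step, a *feedback rule* inspects one variable $j$. It learns $h_j$ and $\nabla_jL(\boldsymbol w)$, decides whether to take the CD step, and learns the resulting function value. It may use randomness, unlimited memory, and unlimited computation. This class contains ReplayCD, greedy selection, and shrinking based on partial derivatives.

**Theorem 5.** *There is an absolute constant $K$ with the following property. For all $n\ge2$, $s\ge2$, $m\ge16$, and $T\ge1$, and for every feedback rule, some problem (1) with $n$ features has $G_{m,s}>0$ and*
$$\mathbf E\big[f(\boldsymbol0)-f(\boldsymbol w(T))\big]\le\frac{KT}{m+n\min\{s,m^{1/3}\}}\,G_{m,s},$$
*where $\boldsymbol w(T)$ is the iterate after $T$ inspections.*

The proof is in Appendix B. With $s=m$, Theorem 5 and (11) establish (2). If $s\ge\kappa^3$, Theorems 3 and 5 also give the tight bound $\Theta(m+n\min\{s,m^{1/3}\})$.

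### 4.2 Screening with Bounded Memory

Screening methods such as that of El Ghaoui et al. (2010) look at the data themselves, so Theorem 5 does not cover them. We show that seeing whole features does not remove the $m^{1/3}$ cycles if the features are sampled and memory is limited.

A *sampling algorithm* receives $T$ features, drawn independently and uniformly. It sees the index and the entire column of each. It knows $C$ and the labels, has free access to random bits, and may perform any computation. Between samples it keeps at most $M\ge1$ bits. From its final memory it outputs a set $J$ of at most $M$ features. We then allow the problem restricted to $J$ to be solved exactly, at no cost.

**Theorem 6.** *For every $\epsilon\in(0,1)$ there is $\beta>0$ such that the following holds. Suppose*
$$k\ge1/\beta,\qquad T\le\beta nk,\qquad M+\ln n\le\beta n/k^6.$$
*For every sampling algorithm, some problem (1) with $n$ features and $O(k^4\log n)$ instances has $G_{3k^3,k}>0$ and, with probability at least $1-\epsilon$,*
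$$f(\boldsymbol0)-f(\boldsymbol w)\le\epsilon\,G_{3k^3,k}\quad\text{for every }\boldsymbol w\text{ supported on }J.$$

The proof is in Appendix C. The memory may be any fixed polynomial in the number of instances, with $n$ still polynomial in $k$.

## 5. Discussions and Conclusions

We have determined, up to a constant factor, the number of partial derivatives needed to compete with the best order of $m$ CD steps. A rule that records only the gains of its own steps attains the bound. It applies directly to the sub-problem of newGLMNET and needs no shrinking threshold.

The result has several limits. The constants and the exponent in (10) are not optimized, and we have not tested the method experimentally. The comparison is among orders of the step (4). It does not include momentum methods (e.g., Fercoq and Richtárik, 2015), which can be faster than every order. When applied directly to (1), our step uses a fixed curvature bound, so one-variable Newton steps with line search are not covered. Finally, Theorem 6 concerns sampling with replacement and does not cover arbitrary access to the data.

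## Appendix A. Proof of Theorem 3

We use only (6). The case $G=0$ is trivial, so assume $G>0$. By scaling the variables, we may assume $h_j=1$.

### A.1 Ticks and Truncated Gains

We run the algorithm on a clock. At tick $t=0,1,\dots$, draw $j$ with probability $p_{jt}$ from Algorithm 1, and execute its step with probability $1/\omega_j$. Otherwise, do nothing. The sequence of executed steps has the same law as in Algorithm 1. Variable $j$ is executed with probability
$$q_{jt}=p_{jt}/\omega_j\ge1/(4N).$$

Let $\boldsymbol w^t$ be the point before tick $t$, and let $\mathbf E_t$ denote expectation given the history at that time. Define
$$\Delta_t=\max\{f(\boldsymbol w^t)-f(\boldsymbol u),0\},\qquad g_{jt}=\min\{\delta_j(\boldsymbol w^t),\Delta_t\}.$$
Let $g_t=g_{jt}$ if $j$ is executed, and $g_t=0$ at an idle tick. Then $g_t\le\Delta_t-\Delta_{t+1}$, so $\sum_tg_t\le G$.

We write $c_{jt},z_{jt},b_{jt},c_t,b_t$ for the scores before tick $t$, computed from the truncated gains $g_t$. In particular, $c_t\le G$. If $\Delta_t>0$, no executed gain has yet been truncated, so these are the scores used by the algorithm. If $\Delta_t=0$, every $g_{jt}$ is zero. Hence we may use (7) whenever $g_{jt}>0$ and $c_t>0$.

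From (5),

$$\Delta_t\le\sum_jg_{jt}+\sum_ja_j\sqrt{2g_{jt}}+\sum_j|w_j^t-w_j^0|\sqrt{2g_{jt}}.\tag{12}$$

Indeed, if any gain is truncated, the first sum alone is at least $\Delta_t$.

For any $F_t\ge0$ determined before tick $t$,

$$\mathbf E\sum_{t<T}F_t=\mathbf E\sum_{t<T:\ j\text{ executed at }t}F_t/q_{jt}.\tag{13}$$

Taking $F_t=g_{jt}$ and summing over $j$ gives

$$\mathbf E\sum_{t<T}\sum_jg_{jt}\le4NG.\tag{14}$$

### A.2 The Gain Missed on One Variable

Put $n_j=N/\omega_j\in[1,N]$. Call tick $t$ *large for $j$* if $g_{jt}>c_{jt}+G/n_j$.

**Lemma 7.** *For every $j$ and $T$, the expected number of ticks $t<T$ that are large for $j$ is at most $8N$, and*

$$\mathbf E\sum_{t<T\text{ not large for }j}\sqrt{g_{jt}}\le\sqrt{\omega_jG}\,\Big(\sqrt{12T}+8\sqrt{\kappa^3N}\Big).\tag{15}$$

**Proof.** Ignore ticks with $g_{jt}=0$. Call a tick that is not large *small* if $g_{jt}\le c_t/(\kappa n_j)$, and *medium* otherwise. For each class we bound the sum on the right of (13) along every sample path. Since $c_t\le G$,

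$$p_{jt}\ge\frac{c_{jt}+G/n_j}{4G}.\tag{16}$$

This also holds when $c_t=0$.

*Large ticks.* Executing $j$ at a large tick more than doubles $c_{jt}+G/n_j$. By (16), the $i$th such execution has $1/q_{jt}\le4N/2^{i-1}$. These numbers sum to at most $8N$, which proves the first claim.

*Medium ticks.* Write $g=g_{jt}$ and $c'=c_{jt}+g$. We have $1/p_{jt}\le4n_j$. If $c_{jt}>0$, we also have $1/p_{jt}\le4c_t/c_{jt}\le4\kappa n_jg/c_{jt}$. Together, these give
$$1/p_{jt}\le8\kappa n_jg/c'.$$
Because the tick is not large, (16) gives
$$1/p_{jt}\le8G/(c'+G/n_j).$$
Taking the geometric mean of the two bounds,
$$\frac{\sqrt g}{p_{jt}}\le\frac{8\sqrt{\kappa n_jG}\;g}{\sqrt{c'(c'+G/n_j)}}\le8\sqrt{\kappa n_jG}\int_{c_{jt}}^{c'}\frac{dx}{\sqrt{x(x+G/n_j)}}.$$
The intervals belonging to different executions do not overlap and lie in $[0,G]$. The integral over $[0,G]$ is $2\ln(\sqrt{n_j}+\sqrt{n_j+1})\le\kappa$. By (13), medium ticks contribute at most $8\omega_j\sqrt{\kappa^3n_jG}=8\sqrt{\kappa^3\omega_jNG}$ to (15).

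*Small ticks.* Here $c_t>0$. Let $Y_t=z_{jt}+c_t^\kappa/n_j$. This sequence is non-decreasing, and $p_{jt}\ge Y_t/(4c_t^\kappa)$. At a small tick,
$$x\equiv\kappa c_t^{\kappa-1}g_{jt}/Y_t\le1.$$
If $j$ is executed, then $Y_{t+1}\ge(1+x)Y_t$. As $\ln(1+x)\ge x\ln2$,

$$\frac{g_{jt}}{p_{jt}}\le\frac{4c_tx}\kappa\le\frac4{\kappa\ln2}\,c_t\ln\frac{Y_{t+1}}{Y_t}.\tag{17}$$

The right side is non-negative at every tick with $c_t>0$, so we may sum it over all such ticks. Let
$$\lambda_t=\ln(n_jY_t/c_t^\kappa)\in[0,\ln(1+n_j)]\subseteq[0,\kappa].$$
Then
$$\sum_tc_t\ln\frac{Y_{t+1}}{Y_t}=\kappa\sum_tc_t\ln\frac{c_{t+1}}{c_t}+\sum_tc_t(\lambda_{t+1}-\lambda_t).$$
The first term is at most $\kappa\sum_t(c_{t+1}-c_t)\le\kappa G$. Since $c_t$ is non-decreasing and $\lambda_t\ge0$, summation by parts bounds the second by $c_{T-1}\lambda_T\le\kappa G$.

Thus (17) sums to at most $12G$. By (13), the expected sum of $g_{jt}$ over small ticks is at most $12\omega_jG$. By Cauchy–Schwarz, these ticks contribute at most $\sqrt{12\omega_jGT}$ to (15). ∎

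### A.3 Summing over the Variables

Let $k=\min\{s,\lceil m^{1/3}\rceil\}$, and let $S$ index the $k$ largest $a_j$ (all of them if $k>n$). Then

$$\sum_{j\notin S}a_j^2\le2k^2G.\tag{18}$$

The sum is zero if $k=s$. Otherwise, it is at most $(\sum_ja_j)^2/k\le2mG/k\le 2k^2G$.

At ticks that are large for some $j\in S$, we use $\Delta_t\le G$. By Lemma 7, they contribute at most $8kNG$ to $\mathbf E\sum_{t<T}\Delta_t$. At the other ticks we use (12), whose first sum contributes at most $4NG$ by (14).

In the second sum of (12), large ticks now occur only for $j\notin S$. By Lemma 7, Cauchy–Schwarz, (14), and (18), they contribute at most
$$\sum_{j\notin S}a_j\Big(16N\,\mathbf E\sum_{t<T}g_{jt}\Big)^{1/2}\le\sqrt{2k^2G}\,\sqrt{64N^2G}\le12kNG.$$
By (15) and (6), the remaining terms of the second sum contribute at most
$$G\big(7\sqrt{WT}+16\sqrt{\kappa^3NW}\big).$$

For the third sum, define
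$$\sigma_t=\mathbf E_t[b_{t+1}-b_t]=\sum_jq_{jt}\sqrt{\omega_jg_{jt}}.$$
If $\Delta_t>0$, Lemma 1 gives $|w_j^t-w_j^0|\le\sqrt{2/\omega_j}\,b_{jt}$, and (7) gives $b_{jt}\le4b_t\omega_jq_{jt}$. The third sum is therefore at most $8b_t\sigma_t$, and
$$\mathbf E\sum_{t<T}8b_t\sigma_t=8\,\mathbf E\sum_{t<T}b_t(b_{t+1}-b_t)\le4\,\mathbf Eb_T^2.$$
The martingale $b_T-\sum_{t<T}\sigma_t$ has second moment at most $\mathbf E\sum_t(b_{t+1}-b_t)^2\le NG$. Hence
$$4\,\mathbf Eb_T^2\le8NG+8\,\mathbf E\Big(\sum_{t<T}\sigma_t\Big)^2.$$

The terms proportional to $NG$ total at most $32kNG$, and $k\le2\min\{s,m^{1/3}\}$. Since $\Delta_t$ is non-increasing, we conclude that

$$T\,\mathbf E\Delta_T\le G\big(64T_*+7\sqrt{T_*T}\big)+8\,\mathbf E\Big(\sum_{t<T}\sigma_t\Big)^2.\tag{19}$$

Finally, $\sum_jq_{jt}\omega_j=1$, so Cauchy–Schwarz gives $\sigma_t^2\le\mathbf E_tg_t$. Therefore

$$\mathbf E\sigma_t^2\le\mathbf E\Delta_t-\mathbf E\Delta_{t+1}.\tag{20}$$

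### A.4 Completing the Proof

The work at a tick has conditional mean one and conditional variance at most $N$. If $T'\le T/2$, Chebyshev's inequality shows that $T'$ ticks use more than $T$ work with probability at most $2N/T\le2T_*/T$. Thus

$$\mathbf E\max\{f(\boldsymbol w(T))-f(\boldsymbol u),0\}\le\mathbf E\Delta_{T'}+2GT_*/T.\tag{21}$$

*Proof of (9).* Let $T'=\lceil420T_*\rceil$ and $x=1-\mathbf E\Delta_{T'}/G$. By (20), $\mathbf E(\sum_{t<T'}\sigma_t)^2\le T'xG$. Then (19) gives $1-x\le1/2+8x$, so $x\ge1/18$. Apply (21) with $T=1000T_*$, and note that $1/18-1/500\ge1/20$.

*Proof of (10).* We balance the remaining error against the distance traveled, as DeVore and Temlyakov (1996) do for the pure greedy algorithm. Put $T_{-1}=0$, $T_i=4^i\lceil T_*\rceil$ for $i\ge0$, and
$$E_i=\frac{\mathbf E\Delta_{T_i}}G,\qquad Q_i=\sum_{r=0}^i2^{r-i}(E_{r-1}-E_r).$$
Split the ticks into the intervals $[T_{r-1},T_r)$. Two applications of Cauchy–Schwarz give
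$$\Big(\sum_{t<T_i}\sigma_t\Big)^2\le T_i\bigg(\sum_{r=0}^i2^{r-i}\Big(\sum_{t=T_{r-1}}^{T_r-1}\sigma_t^2\Big)^{1/2}\bigg)^2\le2T_i\sum_{r=0}^i2^{r-i}\sum_{t=T_{r-1}}^{T_r-1}\sigma_t^2.$$
By (19) and (20), $E_i\le71\cdot2^{-i}+16Q_i$.

Let $V_i=E_i+Q_i$. Then $V_0=1$ and
$$V_{i+1}=V_i-\frac{Q_i}2\le\frac{33}{34}V_i+\frac{71}{34}\,2^{-i}.$$
It follows that $E_i\le V_i\le6(33/34)^i\le6\cdot4^{-i/50}$.

If $T<4T_*$, then (10) is trivial. Otherwise, take the largest $i$ with $T_i\le T/2$. Then $4^i\ge T/(16T_*)$, and (21) gives (10) because $6\cdot16^{1/50}+2<9$. ∎

## Appendix B. Proof of Theorem 5

Let $A$ be a matrix with rows numbered from zero and columns $A_j$. Use each row as four training instances. The copies of row zero have labels $+,+,+,-$, and the copies of every other row have labels $+,+,-,-$. Then $h_j=C\|A_j\|^2$ and

$$f(\boldsymbol w)-f(\boldsymbol0)=\|\boldsymbol w\|_1+C\Big(\sum_i\psi((A\boldsymbol w)_i)-(A\boldsymbol w)_0\Big),\qquad\psi(z)=4\ln\cosh(z/2).\tag{22}$$

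We use

$$0\le\psi(z)\le z^2/2,\qquad\psi(z)\ge\xi z-\xi^2\quad(|\xi|\le2).\tag{23}$$

The last inequality holds because the conjugate of $\psi$ is $(2+\xi)\ln(1+\xi/2)+(2-\xi)\ln(1-\xi/2)\le\xi^2$.

### B.1 Two Correlated Features

Let $\gamma=4/\sqrt m\le1$ and $C=8/\gamma$. Take $A_1=\gamma\boldsymbol e_0-\boldsymbol e_1$, $A_2=\boldsymbol e_1$, and $A_j=\boldsymbol e_j$ for $j\ge3$.

The point $\boldsymbol u=(1/\gamma,1/\gamma,0,\dots,0)$ has $A\boldsymbol u=\boldsymbol e_0$. By (22) and (23), its decrease is $G\ge C/4$. Also, $(\sum_ja_j)^2\le8C/\gamma^2\le2mG$. Lemma 2 gives $G_{m,2}\ge C/44$.

Now let an order take $T'$ steps on variable 1 and achieve decrease $D$. By (22), $D\le C\gamma|w_1|$. By Lemma 1, $\sqrt C|w_1|\le\sqrt{2T'D}$. Hence

$$D\le32CT'/m=O(T'/m)\,G_{m,2}.\tag{24}$$

Every rule therefore needs $\Omega(m)$ steps to obtain a fixed fraction of $G_{m,2}$. If the columns are randomly permuted, a data-independent rule has $\mathbf ET'=T/n$ after $T$ steps. This proves the first two rows of Table 1.

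### B.2 A Hidden Path

The next construction is a logistic version of the chain quadratic of Nesterov (2004). Hiding the links of a chain among many components also underlies the lower bound of Carmon et al. (2021).

For $k\ge1$, put
$$\gamma=k^{-1/2},\qquad C=8k^{3/2},\qquad\eta=1/(16k^2).$$
Take a disjoint union of directed paths with $n$ edges in total. One of its components is the *main path* $v_0\to v_1\to\dots\to v_k$. Let $\phi_t$ be the edge $v_t\to v_{t+1}$.

Assign the vector $\boldsymbol\chi_{v_0}=\gamma\boldsymbol e_0$ to $v_0$. Assign to the other nodes unit vectors $\boldsymbol\chi_v$ that are orthogonal to $\boldsymbol e_0$ and have pairwise inner products at most $\eta$ in absolute value. Each edge $v\to v'$ is a feature with column $\boldsymbol\chi_v-\boldsymbol\chi_{v'}$.

**Lemma 8.** *This problem has $G_{3k^3,k}\ge C/66$. If $0\le i<k$ and $w_{\phi_i}=0$, then $f(\boldsymbol0)-f(\boldsymbol w)\le2Ci/k$. For $i=k$, this inequality holds for all $\boldsymbol w$.*

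**Proof.** Set $u_{\phi_t}=\frac12\sqrt k(1-t/k)$, and set the other entries to zero. Then
$$A\boldsymbol u=\frac12\boldsymbol e_0-\frac\gamma2\sum_{t=1}^k\boldsymbol\chi_{v_t},\qquad\|\boldsymbol u\|_1\le\frac{k^{3/2}}2=\frac C{16}.$$
Since $\|A\boldsymbol u\|^2\le(2+k\eta)/4$, (22) and (23) give $G\ge C/6$. All $h_j\le3C$, so $(\sum_ja_j)^2\le3Ck^3/4\le2(3k^3)G$. Lemma 2 proves the first claim.

For the others, let
$$\boldsymbol\xi=-\gamma\sum_{t=1}^i\boldsymbol\chi_{v_t},\qquad\boldsymbol\theta=\boldsymbol e_0-\boldsymbol\xi.$$
Then $\|\boldsymbol\xi\|^2\le2i/k\le2$. For every node $v$, the value $\boldsymbol\theta^T\boldsymbol\chi_v$ is within $\gamma k\eta$ of $\gamma$ if $v\in\{v_0,\dots,v_i\}$, and within $\gamma k\eta$ of zero otherwise. Only $\phi_i$ can have exactly one end in this set. Every other column therefore satisfies $|\boldsymbol\theta^TA_j|\le2\gamma k\eta=1/C$. Applying (23) to each row,
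$$f(\boldsymbol w)-f(\boldsymbol0)\ge\|\boldsymbol w\|_1-C\boldsymbol\theta^TA\boldsymbol w-C\|\boldsymbol\xi\|^2\ge-2Ci/k.\qquad∎$$

### B.3 Completing the Proof

Let $k_*=\min\{s,m^{1/3}\}$. If $nk_*\le2m$, then (24) proves the theorem. Otherwise, let $k=\min\{s,\lfloor(m/3)^{1/3}\rfloor\}$. Then $k\ge k_*/3$ and $n\ge2k$.

Use the main path and $n-k$ isolated edges. Give the nodes other than $v_0$ distinct standard basis vectors, and permute the features uniformly at random. Fix the random bits of the rule.

Say that $\phi_0$ is *reached* when it is first inspected. Say that $\phi_t$ is reached when it is first inspected after $\phi_{t-1}$ has been reached. By induction, unreached variables stay at zero. Indeed, before $\phi_{t-1}$ is reached, an inspection of $\phi_t$ returns derivative zero and curvature bound $2C$, exactly as for an isolated edge.

Consequently, when the search for $\phi_t$ begins, its index is uniform among the $n-t$ remaining indices, given the history. Until it is inspected, the feedback does not depend on that index. The conditional probability of reaching it within $x$ further steps is thus at most $x/(n-t)\le2x/n$. The waiting times therefore stochastically dominate independent uniform variables on $[0,n/2]$.

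For independent uniform variables on $[0,1]$, the expected number of partial sums not exceeding $x$ is at most $3x$. For $x\le1$ it equals $\sum_{i\ge1}x^i/i!\le2x$, and for $x>1$ Wald's identity bounds it by $2x+1$.

Hence the number $I$ of edges reached in $T$ steps satisfies $\mathbf EI\le6T/n$. By Lemma 8, the expected decrease is at most
$$\frac{12CT}{nk}=O\Big(\frac T{nk_*}\Big)G_{m,s}.$$
Some fixed permutation satisfies the same bound. Since $nk_*>2m$, the theorem follows. ∎

## Appendix C. Proof of Theorem 6

We hide the main path as in pointer chasing (Nisan and Wigderson, 1993). Each feature may be seen many times and in any order, so the stream does not divide into the inputs of separate players. Instead, we show that an algorithm with small memory hardly notices the deletion of a random feature. Related memory bounds in the random-query model are due to Raz and Zhan (2020) and Dinur (2024). We write TV for total variation distance.

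**Lemma 9.** *A deterministic automaton with at most $2^{M'}$ states reads a stream for time at most $\Theta$, a positive integer. The stream consists of fixed arrivals, together with arrivals of the items of a set $U$ according to independent Poisson processes of rate one. Let $P$ be the law of the final state, and let $P^{-e}$ be its law when all arrivals of $e$ are deleted. Then*
$$\frac1{|U|}\sum_{e\in U}\mathrm{TV}(P,P^{-e})\le\Theta\sqrt{M'/|U|}.$$

**Proof.** First consider an interval of length at most one and a fixed initial state. Let $Z$ be the state at its end, and let $X_e$ indicate that $e$ does not arrive. The $X_e$ are independent, so their mutual informations with $Z$ satisfy
$$\sum_eI(Z;X_e)\le M'\ln2.$$
Conditioning on $X_e=1$ gives the same law as deleting $e$, and this event has probability at least $\exp(-1)$. If $d_e$ is the resulting TV distance, Pinsker's inequality gives $I(Z;X_e)\ge2\exp(-1)d_e^2$. The average of $d_e$ is therefore at most $\sqrt{M'/|U|}$.

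Now divide the time into at most $\Theta$ such intervals. Delete $e$ from one interval at a time, beginning with the last. At each change, the law of the state at the start of that interval does not depend on $e$, and the later transitions cannot increase TV distance. Summing the bounds proves the lemma. ∎

**The random problem.** Let $B=\lfloor n/k^2\rfloor$. For $t=0,\dots,k$, create a layer with $tB+1$ nodes. Connect layer $t$ to layer $t+1$ by an independent, uniformly random injection $\pi_t$. Index each edge by its tail. There are at most $Bk^2\le n$ edges, and we add isolated edges to reach $n$.

The graph is a disjoint union of paths. The main path begins at the single node of layer zero. There are $O(n)$ nodes, so random sign vectors and Hoeffding's inequality provide the vectors of Appendix B.2 in dimension $O(\eta^{-2}\log n)=O(k^4\log n)$. Fix these vectors before drawing the injections.

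Let $i=\lfloor\epsilon k/132\rfloor$. For small $\beta$, we have $\epsilon k/264\le i<k$. By Lemma 8, it suffices to prove $\Pr(\phi_i\in J)\le\epsilon$ for this random problem. We may fix the algorithm's random bits.

**Poisson arrivals.** We may assume $T\ge1$. Let each feature arrive according to an independent Poisson process of rate one. Run the algorithm on the first $T$ arrivals in $[0,\Theta]$, where $\Theta=\lceil2T/n\rceil\le3\beta k$. If there are fewer than $T$ arrivals, output the empty set. By Chebyshev's inequality, this happens with probability at most $4/n$.

With a counter, the algorithm is an automaton with at most $2^{M'}$ states, where
$$M'=M+\log_2(T+1)\le4(M+\ln n).$$

**Deleting early arrivals.** Let $\tau_0$ be the first arrival time of $\phi_0$, and let $\tau_t$ be the first arrival time of $\phi_t$ after $\tau_{t-1}$. Define the stream $\Sigma_t$ by deleting, for each $r=1,\dots,t$, the arrivals of $\phi_r$ before $\tau_{r-1}$. Thus $\Sigma_0$ is the true stream.

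We compare $\Sigma_{t-1}$ with $\Sigma_t$ for $1\le t\le i$. Condition on all values of all injections except $v_t=\pi_{t-1}(v_{t-1})$. Then $v_t$ is uniform among $B+1$ nodes of layer $t$. Let $U$ be the set of edges leaving these nodes. Condition also on the arrival times of all features outside $U$. This fixes $\tau_{t-1}$, and $\phi_t$ remains uniform in $U$.

The only column that depends on $v_t$ is that of $\phi_{t-1}$. It does not appear in $\Sigma_{t-1}$ before $\tau_{t-1}$. Hence, before time $\min\{\tau_{t-1},\Theta\}$, the stream $\Sigma_{t-1}$ is independent of $v_t$, and $\Sigma_t$ is obtained from it by deleting a uniformly random item of $U$. From that time on, the two streams agree, and the later arrivals are independent of the earlier ones.

By Lemma 9, the joint laws of the problem and the final state under $\Sigma_{t-1}$ and $\Sigma_t$ are therefore within TV distance $\Theta\sqrt{M'/B}$.

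**The last stream.** Consider $\Sigma_{i-1}$ under the conditioning above with $t=i$. If $\tau_{i-1}>\Theta$, the output is independent of the uniform choice of $\phi_i\in U$. It then contains $\phi_i$ with probability at most $M/B$.

The time $\tau_{i-1}$ is a sum of $i$ independent exponential variables of mean one. Thus $\Pr(\tau_{i-1}\le\Theta)$ is the probability that a Poisson variable of mean $\Theta$ is at least $i$, which is at most $\Theta/i$.

Combining these estimates for the original algorithm, and using $B\ge n/(2k^2)$,
$$\Pr(\phi_i\in J)\le\frac4n+\frac\Theta i+\frac MB+i\,\Theta\sqrt{\frac{M'}B}=O\Big(\frac\beta\epsilon+\sqrt\beta\Big).$$
This is at most $\epsilon$ for sufficiently small $\beta$. Averaging over the algorithm's random bits and then fixing the injections proves the theorem. ∎
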